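# Estimating and screening the whitened direction under an arbitrary covariance matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the whitened direction $\zeta=\Sigma^{-1/2}(\mu_2-\mu_1)$ of two Gaussian classes, given $n=n_1+n_2$ observations on $p$ features, when nothing is assumed about $\Sigma$ beyond positive definiteness. We construct the minimum variance unbiased estimator of the whitening matrix $\Sigma^{-1/2}$ and use it to determine the coordinatewise minimax risk over $\|\zeta\|\le\Delta$. This risk is $(1+o(1))\{\Delta^2+n^2/(n_1n_2)\}/(n-p)$ whenever $n_1\asymp n_2$ and $n-p\to\infty$, even if $p/n\to1$. For $n\le p$ the zero estimator is minimax, however sparse $\zeta$ is. Thresholding our estimator recovers the support of $\zeta$, for signals of constant size, once $n-p\gg\ln^2p$. We also find, for all $n\ge p+2$, the exact worst-case null distribution of a coordinate of the usual plug-in estimator. This gives a Student test that is valid for every $\Sigma$ and whose critical value cannot be lowered.

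## 1 Introduction

Fisher's linear discriminant takes its simplest form after the features have been whitened. Consider two equally likely classes $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, and let $\mathcal W=\Sigma^{-1/2}$ be the symmetric whitening matrix. The Bayes rule assigns $\mathbf Z$ to the second class when
$$\zeta^\top\mathcal W\Bigl(\mathbf Z-\frac{\mu_1+\mu_2}{2}\Bigr)>0,\qquad \zeta=\mathcal W(\mu_2-\mu_1).$$
The whitened features are independent within each class, and the $j$th contributes $\zeta_j^2$ to the squared Mahalanobis distance. This makes $|\zeta_j|$ a natural score for ranking features (Zuber and Strimmer, 2009).

In high dimensions the plug-in version of Fisher's rule can be as poor as guessing (Bickel and Levina, 2004). A common remedy is to assume that $\Sigma^{-1}(\mu_2-\mu_1)$ is sparse; see Cai and Zhang (2019). Chen and Tang (2026) assume instead that $\zeta$ is sparse. They estimate $\mathcal W$ by principal components, obtain an $\ell_\infty$ error of order $\sqrt{n^{-1}\ln p}$ for $\zeta$, and deduce support recovery and Bayes optimality. Their $\Sigma$ is a multiple of the identity plus finitely many incoherent spikes of order $p$. They point out that more general models call for a better understanding of how estimates of $\Sigma^{-1/2}$ behave.

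In this paper we ask what can be learned about the coordinates of $\zeta$ when $\Sigma$ is *arbitrary*. The corresponding question for $\|\zeta\|$ is classical, because affine invariance reduces it to $\Sigma=I$. No such reduction is available for the coordinates. The symmetric square root does not commute with changes of units, and even the null distribution of the plug-in estimator depends on $\Sigma$ (Davis, 1967).

Our contributions are as follows.

1. The plug-in estimator transfers signal to coordinates where $\zeta$ vanishes. We compute the largest such bias exactly (Proposition 1).
2. We give an exactly unbiased estimator of $\mathcal W$, with a variance bound that does not involve the condition number (Theorem 1). The resulting estimator of $\zeta$ is asymptotically minimax, including the constant, and the effective sample size is $n-p$ (Theorem 2). It also selects the whitened features consistently (Theorem 3).
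3. We determine the supremum over $\Sigma$ of every null tail probability of a plug-in coordinate (Theorem 4).

## 2 Methodology

### 2.1 Notation and settings

We observe $n_i\ge1$ independent vectors from $\mathcal N_p(\mu_i,\Sigma)$ for $i=1,2$. Throughout, $p\ge2$, $n=n_1+n_2\ge4$, and
$$\nu=n-2,\qquad n_0=\frac{n_1n_2}{n},\qquad N=\nu-p-1=n-p-3.$$
Let $\delta=\mu_2-\mu_1$, let $\hat\delta$ be the difference of the sample means, and let $S$ be the pooled within-class scatter matrix. Then
$$\hat\delta\sim\mathcal N_p(\delta,\Sigma/n_0)\quad\text{and}\quad S\sim\mathrm{Wishart}_p(\nu,\Sigma)\quad\text{are independent.}\tag{2.1}$$
When $\nu\ge p$, the plug-in estimator is $\hat\zeta=(S/\nu)^{-1/2}\hat\delta$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, $e_j$ for the standard basis vectors, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes absolute constants.

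### 2.2 An unbiased whitening matrix

We start from the standard formula
$$\Sigma^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+\tau^2I)^{-1}\,d\tau.\tag{2.2}$$
The matrix $\Sigma+\tau^2I$ is the covariance of the data after independent noise of variance $\tau^2$ has been added. The inverse of a Gaussian covariance matrix has a simple unbiased estimator. We can therefore estimate each resolvent without bias and then average out the added noise.

**Algorithm 1 (unbiased whitening and screening).**

1. Choose any $\nu\times p$ matrix $R$ with $R^\top R=S$.
2. With $G$ a $\nu\times p$ matrix of independent standard normal entries, set
$$\widetilde{\mathcal W}=\frac{2N}{\pi}\int_0^\infty\mathbb E_G\Bigl[\bigl\{(R+\tau G)^\top(R+\tau G)\bigr\}^{-1}\Bigr]d\tau.\tag{2.3}$$
3. Return $\tilde\zeta=\widetilde{\mathcal W}\hat\delta$ and, for a threshold $t_n$, the set $\{j:|\tilde\zeta_j|>t_n\}$.

The law of $G$ is invariant under orthogonal multiplication on either side. Hence (2.3) does not depend on the choice of $R$, and replacing $S$ by $OSO^\top$ replaces $\widetilde{\mathcal W}$ by $O\widetilde{\mathcal W}O^\top$ for orthogonal $O$. In particular, $\widetilde{\mathcal W}$ has the same eigenvectors as $S$. It has no tuning parameter and can be approximated by Monte Carlo and one-dimensional quadrature. Our results concern the exact expression.

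### 2.3 Related works

**Functionals of a covariance matrix.** Koltchinskii (2021) constructs efficient estimators of linear functionals of $f(\Sigma)$ for general smooth $f$. He solves the equation $\mathbb E\,g(S/\nu)=f(\Sigma)$ approximately, by iterated bias correction. Koltchinskii and Zhilova (2021) treat smooth functionals of both the mean and the covariance, a class that includes $\zeta_j$. Their efficiency results require $p\le n^\alpha$ with $\alpha<1$ and a spectrum bounded away from $0$ and $\infty$. Random matrix methods such as those of Mestre (2008) allow $p\asymp n$, again for bounded spectra. For $f(x)=x^{-1/2}$, formula (2.3) solves the equation exactly, and our variance bound holds for every $\Sigma$ and every $n\ge p+6$.

Some regression functionals remain estimable for $p>n$ under bounds on the spectrum (Kong and Valiant, 2018; see also Lu, 2026). Adding noise in order to remove a bias is the idea of simulation-extrapolation (Cook and Stefanski, 1994), although (2.3) needs no extrapolation.

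**Multivariate Student statistics.** Olkin and Rubin (1964) showed that whitening a normal vector by a triangular square root of $S$ gives a null law free of $\Sigma$. Davis (1967) showed that this fails for the symmetric root. Theorem 4 shows that the last coordinate of the triangular statistic is the exact envelope for all coordinates of the symmetric one. It is similar in spirit to the bounds of Mickey and Brown (1966) for the Behrens–Fisher problem. The closely related scores of Zuber and Strimmer (2009) are calibrated by an asymptotic normal approximation.

## 3 Theoretical properties

We first explain why the plug-in estimator is inadequate. Let $\chi_k$ be the square root of a $\chi^2_k$ variable, and put
$$\ell_k=\sqrt\nu\,\mathbb E[\chi_k^{-1}]=\sqrt{\nu/2}\;\frac{\Gamma((k-1)/2)}{\Gamma(k/2)}.$$

**Proposition 1.** *Let $n\ge p+3$. Then $\mathbb E\hat\zeta=M\zeta$ for a symmetric matrix $M$ with eigenvalues in $[\ell_\nu,\ell_{\nu-p+1}]$. For each $j$,*
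$$\sup\bigl\{|\mathbb E\hat\zeta_j|:\ \Sigma\succ0,\ \|\zeta\|\le\Delta,\ \zeta_j=0\bigr\}=\frac\Delta2(\ell_{\nu-p+1}-\ell_\nu).$$
*The supremum is unchanged if $\zeta$ is required to have a single nonzero entry.*

If $p/n\to\gamma\in(0,1)$, this bias tends to $\Delta\{(1-\gamma)^{-1/2}-1\}/2$. It changes the direction of $\zeta$, so a scalar correction cannot remove it. Algorithm 1 removes it entirely.

**Theorem 1.** *Let $n\ge p+6$. For every $\Sigma\succ0$ we have $\mathbb E\widetilde{\mathcal W}=\Sigma^{-1/2}$, and for all $u,x\in\mathbb R^p$,*
$$\mathbb E\Bigl[\bigl\{u^\top(\widetilde{\mathcal W}\Sigma^{1/2}-I)x\bigr\}^2\Bigr]\le\frac{\|u\|^2\|x\|^2}{n-p-5}.\tag{3.1}$$
*Moreover $\mathbb E\tilde\zeta=\zeta$ and*
$$\operatorname{Cov}(\tilde\zeta)\preceq\frac{\|\zeta\|^2+(n-5)/n_0}{n-p-5}\,I.\tag{3.2}$$
*Both $\widetilde{\mathcal W}$ and $\tilde\zeta$ are uniformly minimum variance unbiased estimators.*

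The next result shows that biased estimators cannot improve on (3.2) asymptotically, and that sparsity does not help. For $2\le s\le p$ and $\Delta>0$ define
$$\mathfrak M(\Delta,s)=\inf_{\check\zeta}\ \sup\ \max_{j\le p}\mathbb E(\check\zeta_j-\zeta_j)^2.$$
The infimum is over all estimators. The supremum is over all $\mu_1,\mu_2$ and $\Sigma\succ0$ such that $\|\zeta\|\le\Delta$ and $\zeta$ has at most $s$ nonzero entries.

**Theorem 2.** *If $n\le p$, then $\mathfrak M(\Delta,s)=\Delta^2$, and the same holds for $s=1$. If $n>p$, then for every $0<h\le\Delta$,*
$$\mathfrak M(\Delta,s)\ge\Bigl\{\frac{n-p}{\Delta^2-h^2+(n-3)/n_0}+\frac{\pi^2}{h^2}\Bigr\}^{-1}.\tag{3.3}$$
*Suppose that $\Delta$ is fixed and $n_1\asymp n_2$. Then $\mathfrak M(\Delta,s)\to0$ if and only if $n-p\to\infty$. In that case*
$$\mathfrak M(\Delta,s)=(1+o(1))\,\frac{\Delta^2+n^2/(n_1n_2)}{n-p},\tag{3.4}$$
*and $\tilde\zeta$ attains this risk.*

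*Remark 1.* In the least favourable models, one feature is recorded on a much smaller scale than the others. Its whitened coordinate is then a standardized class effect adjusted for $p-1$ covariates, which accounts for the factor $n-p$. Theorem 1 says that no configuration of eigenvalues and eigenvectors is asymptotically harder than this regression problem. These models are ill conditioned, so the lower bound does not apply to a class with bounded condition number.

We now turn to screening.

**Theorem 3.** *There are absolute constants $C_1,C_2$ such that, if $n-p\ge C_1\ln p$, then for every $\Sigma\succ0$, with probability at least $1-p^{-2}$,*
$$\|\tilde\zeta-\zeta\|_\infty\le C_2\bigl(\|\zeta\|+\sqrt{n/n_0}\bigr)\frac{\ln p}{\sqrt{n-p}}.\tag{3.5}$$
*Suppose further that $n_1\asymp n_2$, that $\|\zeta\|$ is bounded, that the nonzero $|\zeta_j|$ are bounded away from zero, and that $\ln^2p=o(n-p)$. Take $t_n=\{\ln^2p/(n-p)\}^{1/4}$. Then, for large $n$, Algorithm 1 returns the support of $\zeta$ with probability at least $1-p^{-2}$.*

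*Remark 2.* The conditions on the signal are of the same kind as those of Chen and Tang (2026). Their covariance model allows $p\gg n$. Theorem 3 needs no covariance model, and Theorem 2 shows that some restriction on $\Sigma$ is indispensable as soon as $p\ge n$.

Our last result calibrates the plug-in estimator when the class means coincide. Let
$$T=\sqrt{n_0}\,S^{-1/2}\hat\delta=\sqrt{n_0/\nu}\;\hat\zeta,$$
so that $\nu\|T\|^2$ is Hotelling's statistic. Define
$$T_*=\frac{g}{\chi_{n-p-1}}\Bigl(1+\frac{\chi^2_{p-1}}{\chi^2_{n-p}}\Bigr)^{1/2},$$
where $g\sim\mathcal N(0,1)$ and the four variables are independent. Let $\mathsf t_k$ denote a Student variable with $k$ degrees of freedom.

**Theorem 4.** *Let $\mu_1=\mu_2$ and $n\ge p+2$. For every unit vector $u$ and every $y>0$,*
$$\sup_{\Sigma\succ0}\mathbb P\bigl(|u^\top T|\ge y\bigr)=\mathbb P(|T_*|\ge y),\tag{3.6}$$
$$\sup_{\Sigma\succ0}\mathbb P\Biggl(\frac{\sqrt{n-p-1}\;|u^\top T|}{\sqrt{1+\|T\|^2-(u^\top T)^2}}\ge y\Biggr)=\mathbb P(|\mathsf t_{n-p-1}|\ge y).\tag{3.7}$$

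*Remark 3.* If $p/n\to\gamma<1$, the worst-case null law of $\sqrt{n_0}\,\hat\zeta_j$ tends to $\mathcal N(0,(1-\gamma)^{-2})$. At $\Sigma=I$ we have $u^\top T\sim g/\chi_{n-p-1}$, and the limit is $\mathcal N(0,(1-\gamma)^{-1})$. A threshold obtained by simulating isotropic data is therefore too small in general. Formula (3.7) with $u=e_j$ gives a valid finite-sample $p$-value for each whitened feature under the hypothesis $\mu_1=\mu_2$.

## 4 Numerical results

The table evaluates the formulas of Section 3 for $n_1=n_2=100$ and $\Delta=3$. No simulation is involved. The last two rows use $\operatorname{Var}(g/\chi_{n-p-1})=1/N$ and $\operatorname{Var}(T_*)=(\nu-1)/\{N(N+1)\}$.

| $p$ | 20 | 100 | 150 | 180 |
|---|---|---|---|---|
| Largest bias of $\hat\zeta_j$ when $\zeta_j=0$ | 0.08 | 0.63 | 1.56 | 3.54 |
| Bound (3.2) on the root mean squared error of $\tilde\zeta_j$ | 0.27 | 0.37 | 0.54 | 0.93 |
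| Null standard deviation of $\sqrt{n_0}\,\hat\zeta_j$ at $\Sigma=I$ | 1.06 | 1.43 | 2.05 | 3.41 |
| Its supremum over $\Sigma$ | 1.11 | 2.03 | 4.16 | 11.29 |

At $p=n/2$, the worst-case bias of the plug-in estimator already exceeds the whole error bound for $\tilde\zeta$.

## 5 Extensions

### 5.1 Several classes and unequal covariance matrices

The proofs of (3.1), (3.2) and (3.5) use only (2.1). For general $\nu\ge p+4$, the constant in (3.2) is $\{\|\zeta\|^2+(\nu-3)/n_0\}/(\nu-p-3)$. With $K$ classes and a common covariance matrix, this covers $\Sigma^{-1/2}(\mu_i-\mu_1)$ with $\nu=n-K$ and $n_0=n_1n_i/(n_1+n_i)$. With unequal covariance matrices, it covers $\Sigma_i^{-1/2}\mu_i$ with $\nu=n_i-1$ and $n_0=n_i$.

### 5.2 Standardized features

The upper bounds in Theorem 4 are proved conditionally on the total scatter matrix $S+n_0\hat\delta\hat\delta^\top$. They remain valid if the data are first transformed by any invertible matrix computed from it, since this only applies an orthogonal matrix to the vector $r$ of Section 7.6. For example, each feature may first be divided by its overall standard deviation, computed without the labels.

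## 6 Discussion

Without a covariance model, the whitened direction can be estimated coordinatewise exactly when $n-p\to\infty$, and an unbiased estimator is asymptotically minimax. These results concern estimation and selection. They do not imply that a classifier built on the selected features attains the Bayes error, because the test point must also be whitened.

Two questions remain open. We do not know whether $\ln p$ in (3.5) can be replaced by $\sqrt{\ln p}$. We also do not know whether Theorem 4 has a lower counterpart, namely whether $\sqrt\nu\,|u^\top T|$ is always stochastically at least $|\mathsf t_\nu|$.

## 7 Proofs of Stated Results

### 7.1 Preliminary results

We use the following standard facts.

**Wishart matrices** (Muirhead, 1982, Chapter 3). Let $W\sim\mathrm{Wishart}_k(\nu,I)$ with $\nu\ge k$.

- For fixed $v$, $v^\top W^{-1}v\sim\|v\|^2/\chi^2_{\nu-k+1}$.
- If $\nu>k+1$, then $\mathbb EW^{-1}=I/(\nu-k-1)$.
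- The lower Cholesky factor $J$ of $W$ has independent entries, with $J_{ii}\sim\chi_{\nu-i+1}$ and $J_{ij}\sim\mathcal N(0,1)$ for $i>j$ (Bartlett's decomposition).

We also use $\mathbb E(\chi_k^2)^{-r}=\prod_{j=1}^r(k-2j)^{-1}$ for positive integers $r<k/2$.

**The van Trees inequality** (Gill and Levit, 1995). Suppose a regular model has constant Fisher information $\mathcal I$, and $\theta$ has prior density $h^{-1}\cos^2\{\pi\theta/(2h)\}$ on $[-h,h]$. Then every estimator has Bayes mean squared error at least $(\mathcal I+\pi^2/h^2)^{-1}$.

**Spherical isoperimetry** (Ledoux, 2001, Section 2.1). Among closed subsets of the sphere with a given positive measure, a cap minimizes the measure of the geodesic $\beta$-neighbourhood, for every $\beta>0$.

The next lemma identifies the limit of symmetric whitening when one feature is scaled down.

**Lemma 1.** *Let $L$ be lower triangular with positive diagonal, and let $D_\varepsilon=\operatorname{diag}(1,\dots,1,\varepsilon)$. The orthogonal matrix $Q_\varepsilon=(D_\varepsilon LL^\top D_\varepsilon)^{-1/2}D_\varepsilon L$ satisfies $Q_\varepsilon^\top e_p\to e_p$ as $\varepsilon\downarrow0$. If the leading $(p-1)\times(p-1)$ block of $L$ is the identity, then $Q_\varepsilon\to I$.*

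*Proof.* Write $K=D_\varepsilon L=AQ_\varepsilon$ with $A=(KK^\top)^{1/2}$. We have $\varepsilon K^{-1}\to e_pe_p^\top/L_{pp}$. By continuity of the square root, $\varepsilon A^{-1}=(\varepsilon^2K^{-\top}K^{-1})^{1/2}$ has the same limit. The first claim follows from $Q_\varepsilon^\top(\varepsilon A^{-1}e_p)=\varepsilon K^{-1}e_p$.

Under the extra hypothesis, both $K$ and $A$ tend to $I-e_pe_p^\top$. Then $Q_\varepsilon^\top Ae_i=K^\top e_i$ gives $Q_\varepsilon^\top e_i\to e_i$ for $i<p$. ∎

### 7.2 Proof of Proposition 1

By independence, $M=\sqrt\nu\,\mathbb E[S^{-1/2}]\Sigma^{1/2}$. Work in an orthonormal basis in which $\Sigma=\operatorname{diag}(a_1^2,\dots,a_p^2)$ with $a_i>0$. Invariance under sign changes of the coordinates shows that $M$ is diagonal. Jensen's inequality gives
$$(S_{ii})^{-1/2}\le(S^{-1/2})_{ii}\le\{(S^{-1})_{ii}\}^{1/2}.$$
Taking expectations yields $\ell_\nu\le M_{ii}\le\ell_{\nu-p+1}$. In the original basis, $\zeta_j=0$ implies $\mathbb E\hat\zeta_j=e_j^\top(M-cI)\zeta$ for every $c$. Choosing $c$ to be the midpoint of the interval gives the upper bound.

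For sharpness, return to the eigenbasis and write $S=\Sigma^{1/2}W\Sigma^{1/2}$. By (2.2),
$$a_i(S^{-1/2})_{ii}=\frac2\pi\int_0^\infty\bigl[(W+\tau^2a_i^2\Sigma^{-1})^{-1}\bigr]_{ii}\,d\tau.$$
The integrand is at most $\{1/(W^{-1})_{ii}+\tau^2\}^{-1}$. Let $a_1\to\infty$ and $a_p\to0$, with the other $a_i$ fixed. For $i=1$ the integrand tends to $(W_{11}+\tau^2)^{-1}$, and for $i=p$ it tends to its upper bound. Dominated convergence gives $M_{11}\to\ell_\nu$ and $M_{pp}\to\ell_{\nu-p+1}$. Finally, rotate $\Sigma$ so that these two eigenvectors become $(e_j\pm e_k)/\sqrt2$ for some $k\ne j$, and take $\zeta=\Delta e_k$. ∎

### 7.3 Proof of Theorem 1

We may take $R=Z\Sigma^{1/2}$ with $Z$ a standard Gaussian $\nu\times p$ matrix. The rows of $R+\tau G$ are then independent $\mathcal N_p(0,\Sigma+\tau^2I)$ vectors. Hence the integrand in (2.3) has mean $(\Sigma+\tau^2I)^{-1}/N$. It is positive definite, so Tonelli's theorem and (2.2) show that $\widetilde{\mathcal W}$ is almost surely finite and unbiased. By independence, $\tilde\zeta$ is unbiased as well.

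**Step 1: a representation of the error.** By orthogonal equivariance, assume $\Sigma=\operatorname{diag}(a_1^2,\dots,a_p^2)$ with $a_i>0$. Put
$$c_i(\tau)=\frac{a_i}{\sqrt{a_i^2+\tau^2}},\qquad \omega_i(d\tau)=\frac2\pi\,\frac{a_i\,d\tau}{a_i^2+\tau^2}.$$
Each $\omega_i$ is a probability measure on $(0,\infty)$, and
$$w_{ij}:=\int c_j^2\,d\omega_i=\frac{a_j}{a_i+a_j},\qquad\text{so}\qquad w_{ij}+w_{ji}=1,\quad w_{ii}=\tfrac12.\tag{7.1}$$

Let $z_i$ and $g_i$ be the columns of $Z$ and $G$. Let $Y_\tau$ be the standard Gaussian matrix with columns $y_i=c_iz_i+(1-c_i^2)^{1/2}g_i$. Define
$$f(Y)=N(Y^\top Y)^{-1}-I,\qquad (P_\tau\varphi)(Z)=\mathbb E_G\,\varphi(Y_\tau).$$
The $i$th column of $R+\tau G$ is $(a_i/c_i)y_i$. Therefore the error matrix $\mathcal E=\widetilde{\mathcal W}\Sigma^{1/2}-I$ has entries
$$\mathcal E_{ij}=\int\frac{c_j}{c_i}\,P_\tau f_{ij}\;\omega_i(d\tau).\tag{7.2}$$

The ratio $c_j/c_i$ can be arbitrarily large, but the averaging over $G$ compensates for it. Indeed, $P_\tau$ is a product of Mehler operators. It multiplies a product of Hermite polynomials having total degree $k_l$ in column $l$ by $\prod_lc_l^{k_l}$.

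We also need a formula for the rows of $f$. Fix $i$, and let $Y_{-i}$ be $Y$ without its $i$th column. Let $\rho$ be the squared distance from $y_i$ to the column space of $Y_{-i}$. Block inversion gives, for $v\in\mathbb R^p$,
$$(f(Y)v)_i=\Bigl(\frac N\rho-1\Bigr)v_i-\frac N\rho\,y_i^\top\xi,\qquad \xi=Y_{-i}(Y_{-i}^\top Y_{-i})^{-1}v_{-i}.\tag{7.3}$$
Given $Y_{-i}$, the variables $\rho\sim\chi^2_{N+2}$ and $y_i^\top\xi\sim\mathcal N(0,\|\xi\|^2)$ are independent. Also $\|\xi\|^2\sim\|v_{-i}\|^2/\chi^2_{N+3}$. Hence
$$\mathbb Ef_{ii}^2=\frac2{N-2},\qquad \sigma^2:=\mathbb Ef_{ij}^2=\frac{N}{(N+1)(N-2)}\quad(i\ne j).$$

**Step 2: off-diagonal entries.** For $i\ne j$, the function $f_{ij}$ is odd in columns $i$ and $j$ and even in every other column. The same is true of $\mathcal E_{ij}$ as a function of $Z$. Every Hermite component of $f_{ij}$ has $k_i,k_j\ge1$, so $\|P_\tau f_{ij}\|_{L^2}\le c_ic_j\sigma$. By (7.1) and (7.2),
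$$\|\mathcal E_{ij}\|_{L^2}\le\sigma w_{ij}.\tag{7.4}$$

**Step 3: diagonal entries.** The function $f_{ii}=N/\rho-1$ is even in every column and has mean zero given $Y_{-i}$. Its Hermite components therefore have $k_i\ge2$, and $\|P_\tau f_{ii}\|_{L^2}\le c_i^2\|f_{ii}\|_{L^2}$. Since $w_{ii}=1/2$,
$$\mathbb E\,\mathcal E_{ii}^2\le\frac1{2(N-2)}\le\sigma^2.\tag{7.5}$$

For $j\ne i$, let $\rho'$ be the squared distance from $y_i$ to the span of the columns other than $i$ and $j$. Then $\rho'$ is $\rho$ plus an independent $\chi_1^2$ variable, so $\rho/\rho'$ is independent of $\rho'$. It follows that $\mathbb E[f_{ii}\mid\rho']=(N+1)/\rho'-1$. This function does not depend on column $j$ and has variance $2/(N-1)$. The components of $f_{ii}$ with $k_j>0$ thus have total squared norm at most
$$\frac2{N-2}-\frac2{N-1}=\frac2{(N-1)(N-2)}.$$

Only components with $k_i\ge2$ and $k_j\ge2$ contribute to $\mathbb E[(P_\tau f_{ii})(P_{\tau'}f_{jj})]$. By Cauchy–Schwarz, its absolute value is at most $2c_i(\tau)^2c_j(\tau')^2/\{(N-1)(N-2)\}$. Integrating against $\omega_i\otimes\omega_j$ gives
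$$|\mathbb E\,\mathcal E_{ii}\mathcal E_{jj}|\le\frac1{2(N-1)(N-2)}.\tag{7.6}$$

**Step 4: summation.** Let $\|u\|=1$ and write
$$u^\top\mathcal Ex=\sum_iu_ix_i\mathcal E_{ii}+\sum_{i<j}(u_ix_j\mathcal E_{ij}+u_jx_i\mathcal E_{ji}).$$
The first sum and the terms indexed by different pairs have different parities in the columns of $Z$, so they are mutually orthogonal. By (7.4) and $w_{ij}+w_{ji}=1$, the term for the pair $(i,j)$ has second moment at most $\sigma^2(u_i^2x_j^2+u_j^2x_i^2)$. By (7.5), (7.6) and $\sum_i|u_ix_i|\le\|x\|$, the first sum has second moment at most
$$\sigma^2\sum_iu_i^2x_i^2+\frac{\|x\|^2}{2(N-1)(N-2)}.$$
Adding these bounds and using $N\ge3$, we obtain
$$\mathbb E(u^\top\mathcal Ex)^2\le\frac{\|x\|^2}{N-2}\Bigl\{\frac N{N+1}+\frac1{2(N-1)}\Bigr\}\le\frac{\|x\|^2}{N-2}.$$
This is (3.1).

Next write $\Sigma^{-1/2}\hat\delta=\zeta+\epsilon$, where $\epsilon\sim\mathcal N_p(0,I/n_0)$ is independent of $\mathcal E$. Then
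$$\tilde\zeta-\zeta=\mathcal E(\zeta+\epsilon)+\epsilon.\tag{7.7}$$
The two terms are uncorrelated because $\mathbb E\mathcal E=0$. Thus
$$\operatorname{Var}(u^\top\tilde\zeta)\le\frac{\|\zeta\|^2+p/n_0}{N-2}+\frac1{n_0},$$
which is (3.2). Both estimators are functions of the complete sufficient statistic formed by $S$ and the two sample means. The last assertion follows from the Lehmann–Scheffé theorem. ∎

### 7.4 Proof of Theorem 2

**Reduction to a regression model.** Fix $0<h\le\Delta$ and put $\eta=(\Delta^2-h^2)^{1/2}$. For $|\theta|\le h$, $b_0\in\mathbb R$ and $b\in\mathbb R^{p-1}$, set
$$L=\begin{pmatrix}I&0\\ b^\top&1\end{pmatrix},\qquad \Sigma=D_\varepsilon LL^\top D_\varepsilon,\qquad \zeta=\eta e_1+\theta e_p,$$
with $\mu_1=\varepsilon b_0e_p$ and $\mu_2=\mu_1+\Sigma^{1/2}\zeta$. These parameters belong to the class defining $\mathfrak M(\Delta,2)$.

Multiply the observations by the known matrix $D_\varepsilon^{-1}$. They then have covariance $LL^\top$ and class means $b_0e_p$ and $b_0e_p+LQ_\varepsilon^\top\zeta$. By Lemma 1, their joint law converges in total variation, as $\varepsilon\downarrow0$, to the following model.

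The first $p-1$ features form an $n\times(p-1)$ matrix $U$ with independent Gaussian rows of identity covariance. Their mean is $0$ in class 1 and $\eta e_1$ in class 2. Given $U$, the last feature has law
$$\mathcal N_n(b_0\mathbf 1+Ub+\theta d,\ I),$$
where $d$ is the indicator vector of class 2.

An estimator of $\zeta_p=\theta$ may be truncated to $[-h,h]$, which makes the loss bounded. By dominated convergence, for any prior on $(\theta,b_0,b)$, the Bayes risk converges to that of the limiting model. The latter is therefore a lower bound for $\mathfrak M(\Delta,s)$.

Take $(b_0,b)\sim\mathcal N_p(0,\kappa^2I)$, independent of $\theta$, and integrate it out. The law of $U$ does not involve $\theta$, so the Fisher information for $\theta$ is
$$\mathcal I_\kappa=\mathbb E\;d^\top\{I+\kappa^2(\mathbf 1\mathbf 1^\top+UU^\top)\}^{-1}d.$$
As $\kappa\to\infty$, this decreases to $\mathcal I_\infty=\mathbb E\operatorname{dist}^2(d,\operatorname{span}(\mathbf 1,U))$.

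**The case $n\le p$.** The span is almost surely $\mathbb R^n$, so $\mathcal I_\infty=0$. Take $h=\Delta$ and let $\theta=\pm\Delta$ with equal probabilities. Then $\zeta$ has one nonzero entry. The Kullback–Leibler divergence between the two laws is $2\Delta^2\mathcal I_\kappa\to0$. The Bayes risk is at least $\Delta^2(1-\mathrm{TV})$, where $\mathrm{TV}$ is their total variation distance, and this tends to $\Delta^2$. The zero estimator has risk at most $\Delta^2$.

**The case $n>p$.** Let $\hat\delta_U$ and $S_U$ be the mean difference and pooled scatter of $U$. The Sherman–Morrison formula gives
$$\operatorname{dist}^2(d,\operatorname{span}(\mathbf 1,U))=\frac{n_0}{1+H},\qquad H=n_0\hat\delta_U^\top S_U^{-1}\hat\delta_U.$$
Here $H$ is a noncentral $\chi^2_{p-1}$ variable with noncentrality $\lambda=n_0\eta^2$, divided by an independent $\chi^2_{n-p}$ variable. Represent the numerator as $\chi^2_{p-1+2K}$ with $K\sim\mathrm{Poisson}(\lambda/2)$. The formula for the mean of a beta variable gives
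$$\mathbb E\frac1{1+H}=\mathbb E\frac{n-p}{n-1+2K}.$$
The Poisson identity $\mathbb E[2K\varphi(K)]=\lambda\,\mathbb E\varphi(K+1)$ implies
$$1=\mathbb E\frac{n-3}{n-3+2K}+\mathbb E\frac{\lambda}{n-1+2K}\ge(n-3+\lambda)\,\mathbb E\frac1{n-1+2K}.$$
Thus $\mathcal I_\infty\le(n-p)/\{\eta^2+(n-3)/n_0\}$. Applying the van Trees inequality and letting $\kappa\to\infty$ proves (3.3).

Since $(n-3)/n_0\ge1$, the two cases show that $\mathfrak M(\Delta,s)$ stays bounded away from zero along any sequence on which $n-p$ is bounded above. If $n-p\to\infty$ and $n/n_0$ is bounded, take $h=(n-p)^{-1/4}$ in (3.3) and compare with (3.2). This proves (3.4). ∎

### 7.5 Proof of Theorem 3

We keep the notation of Section 7.3. Let $q$ be an integer with $2\le q\le N/8$, and fix $x\in\mathbb R^p$.

**One row.** Apply (7.3) with $Y=Y_\tau$ and $v_j=c_jx_j$, so that $\|v\|\le\|x\|$. Condition on $Z$ and on all columns of $G$ except $g_i$. Then $g_i^\top\xi$ depends only on the projection of $g_i$ onto the column space of $Y_{-i}$, while $\rho$ depends only on the complementary projection. Hence $\mathbb E_G[g_i^\top\xi/\rho]=0$. The factor $1/c_i$ in (7.2) therefore cancels:
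$$(\mathcal Ex)_i=\int\mathbb E_G\Bigl[\Bigl(\frac N\rho-1\Bigr)x_i-\frac N\rho\,z_i^\top\xi\Bigr]\omega_i(d\tau).$$
The vector $z_i$ is independent of $\xi$. Moments of normal and chi-squared variables give, uniformly in $\tau$,
$$\|N/\rho\|_{L^{2q}}\le2,\qquad\|\rho-N\|_{L^{2q}}\le C\sqrt{qN},\qquad\|z_i^\top\xi\|_{L^{2q}}\le C\sqrt{q/N}\,\|x\|.$$
By the Minkowski, Jensen and Cauchy–Schwarz inequalities,
$$\|(\mathcal Ex)_i\|_{L^q}\le C\sqrt{q/N}\,\|x\|.\tag{7.8}$$

**An arbitrary direction.** Let $\|u\|=1$. Applying (7.8) to the basis vectors gives $\|\sum_iu_ix_i\mathcal E_{ii}\|_{L^q}\le C\sqrt{q/N}\,\|x\|$.

For $\mathcal A\subseteq\{1,\dots,p\}$, let $x^{\mathcal A}$ be $x$ with its coordinates in $\mathcal A$ set to zero. Then
$$\sum_{i\ne j}u_ix_j\mathcal E_{ij}=4\cdot2^{-p}\sum_{\mathcal A}\sum_{i\in\mathcal A}u_i(\mathcal Ex^{\mathcal A})_i.$$
For $i\in\mathcal A$, changing the sign of $z_i$ changes the sign of the $i$th term of the inner sum and leaves the other terms unchanged. We may therefore insert independent random signs without altering its law. Khintchine's inequality, Minkowski's inequality and (7.8) bound its $L^q$ norm by
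$$\sqrt q\,\Bigl(\sum_{i\in\mathcal A}u_i^2\,\|(\mathcal Ex^{\mathcal A})_i\|_{L^q}^2\Bigr)^{1/2}\le\frac{Cq\|x\|}{\sqrt N}.$$
Hence $\|u^\top\mathcal Ex\|_{L^q}\le Cq\|x\|/\sqrt N$.

Apply this bound conditionally on $\epsilon$ in (7.7). The $L^q$ norm of $\|\epsilon\|$ is at most $C\sqrt{(p+q)/n_0}\le C\sqrt{n/n_0}$, and that of $u^\top\epsilon$ is at most $\sqrt{q/n_0}$. We obtain
$$\|u^\top(\tilde\zeta-\zeta)\|_{L^q}\le\frac{Cq}{\sqrt N}\bigl(\|\zeta\|+\sqrt{n/n_0}\bigr).$$
This holds for every unit vector, and so for the coordinate vectors of the original basis.

Take $q=\lceil3\ln p\rceil$. For $C_1$ large enough, $q\le N/8$ and $N\ge(n-p)/2$. By Markov's inequality, each coordinate exceeds $e$ times the last bound with probability at most $p^{-3}$. A union bound proves (3.5). Under the additional assumptions, the right side of (3.5) is $O(t_n^2)$ and $t_n\to0$, which gives exact support recovery. ∎

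### 7.6 Proof of Theorem 4

The main step is a deterministic bound on how symmetric whitening distorts angles. We first prove it for triangular whitening. We then show that any *two* symmetric whitenings become triangular in a common basis.

For $t\in\mathbb R^p$, let $L_t$ be the unique lower triangular matrix with positive diagonal such that $L_t(I+tt^\top)L_t^\top=I$. Put $m_k=1+\sum_{i\le k}t_i^2$, with $m_0=1$. The $k$th row of $L_t$ is $\sqrt{m_{k-1}/m_k}\,(e_k-m_{k-1}^{-1}t_k\sum_{i<k}t_ie_i)^\top$. Therefore
$$(L_tt)_k=\frac{t_k}{\sqrt{m_km_{k-1}}}.\tag{7.9}$$
Below, $\angle$ denotes an angle in $[0,\pi]$, and $\tan(\pi/2)=\infty$.

**Lemma 2.** *If $1+\|t\|^2=1+\|t'\|^2=m>1$, then*
$$\tan\tfrac12\angle(t,t')\le\sqrt m\,\tan\tfrac12\angle(L_tt,L_{t'}t').$$

*Proof.* The cases $t'=\pm t$ are immediate, so exclude them. Let $\phi=t/\|t\|$. For $0\le z\le\ln m$ define
$$m_k(z)=1+(e^z-1)\sum_{i\le k}\phi_i^2,\qquad\phi_k(z)=\frac{e^{z/2}\phi_k}{\sqrt{m_k(z)m_{k-1}(z)}}.$$
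A telescoping sum gives
$$\sum_{i\le k}\phi_i(z)^2=\frac{e^z\sum_{i\le k}\phi_i^2}{m_k(z)}=\frac d{dz}\ln m_k(z).$$
Thus $\phi(z)$ is a unit vector. By (7.9), it moves from the direction of $t$ to the direction of $L_tt$. Differentiating,
$$\frac{d}{dz}\phi_k(z)=\frac12\phi_k(z)\sum_j\operatorname{sgn}(j-k)\,\phi_j(z)^2.$$

Let $\psi(z)$ be the corresponding path for $t'$. Put $c=\phi(z)^\top\psi(z)$, $a=\phi(z)+\psi(z)$ and $b=\phi(z)-\psi(z)$. By antisymmetry of the sign,
$$\frac{dc}{dz}=\frac1{16}\sum_{j,k}\operatorname{sgn}(j-k)(a_k^2-b_k^2)(a_j^2+b_j^2)=\frac18\sum_{j,k}\operatorname{sgn}(j-k)\,a_k^2b_j^2.$$
Hence $|dc/dz|\le\|a\|^2\|b\|^2/8=(1-c^2)/2$.

The logarithm of the tangent of half the angle between the paths is $\frac12\ln\{(1-c)/(1+c)\}$. Its derivative is therefore at most $1/2$ in absolute value. Integrating over $[0,\ln m]$ proves the lemma. ∎

**Lemma 3.** *Let $A\succ0$. For $0<\|r\|<1$ define $T(r)=\{A(I-rr^\top)A\}^{-1/2}Ar$. If $\|r\|=\|r'\|$ and $m=(1-\|r\|^2)^{-1}$, then $\|T(r)\|^2=m-1$ and*
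$$\tan\tfrac12\angle(T(r),T(r'))\le\sqrt m\,\tan\tfrac12\angle(r,r').$$

*Proof.* We have $\|T(r)\|^2=r^\top(I-rr^\top)^{-1}r=m-1$. Write $T=T(r)$ and $B=\{A(I-rr^\top)A\}^{1/2}$, and define $T'$ and $B'$ likewise. Then
$$r=A^{-1}BT,\qquad(A^{-1}B)(I+TT^\top)(A^{-1}B)^\top=I,\tag{7.10}$$
and the same identities hold with primes.

The matrix $B^{-1}B'$ is similar to $B^{-1/2}B'B^{-1/2}\succ0$, so its eigenvalues are real and positive. By the real Schur decomposition, there is an orthogonal $V$ such that $K=V^\top B^{-1}B'V$ is lower triangular with positive diagonal. Factor $A^{-1}BV=OL$, with $O$ orthogonal and $L$ lower triangular with positive diagonal. Then $A^{-1}B'V=O(LK)$, with the *same* orthogonal factor.

Put $t=V^\top T$ and $t'=V^\top T'$. By (7.10), $L=L_t$ and $LK=L_{t'}$. Moreover $r=OL_tt$ and $r'=OL_{t'}t'$. Since $O$ and $V$ preserve angles, Lemma 2 gives the claim. ∎

**Conditioning.** Assume now that $\mu_1=\mu_2$. Let $x=\sqrt{n_0}\,\hat\delta$, $A=(S+xx^\top)^{1/2}$ and $r=A^{-1}x$. Then $T=T(r)$ in the notation of Lemma 3.

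Append the row $x^\top$ to $R=Z\Sigma^{1/2}$. The resulting matrix has independent $\mathcal N_p(0,\Sigma)$ rows, so its law is invariant under left orthogonal multiplication. Its polar factor is therefore uniformly distributed among matrices with orthonormal columns, and is independent of $A$. The last row of that factor is $r^\top$. Consequently, given $A$ and $m=1+\|T\|^2$, the direction $\vartheta=r/\|r\|$ is uniform on the sphere.

**Isoperimetry.** Fix $A$, $m$ and $\alpha\in(0,\pi/2)$. Define $\beta\in(0,\pi/2)$ by $\tan\beta=m^{-1/2}\tan\alpha$. Let $F$ be the closed set of directions $\vartheta$ for which $u^\top T\ge\|T\|\sin\alpha$. Since $T(-r)=-T(r)$, the set $-F$ corresponds to $u^\top T\le-\|T\|\sin\alpha$.

A value of $T$ on $F$ and a value on $-F$ make an angle of at least $2\alpha$. By Lemma 3, the geodesic distance between $F$ and $-F$ is at least $2\beta$. Their open $\beta$-neighbourhoods are disjoint and have equal measure, so each has measure at most $1/2$. By spherical isoperimetry, the measure of $F$ is at most that of a cap of radius $\pi/2-\beta$. Thus
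$$\mathbb P\bigl(|u^\top T|\ge\|T\|\sin\alpha\mid A,m\bigr)\le\mathbb P\bigl(|\vartheta_p|\ge\sin\beta\mid A,m\bigr).\tag{7.11}$$

**Identifying the bound.** Let $J$ be the lower Cholesky factor of $S$ and put $t=J^{-1}x$, so that $\|t\|=\|T\|$. The lower Cholesky factor of $A^2=J(I+tt^\top)J^\top$ is $JL_t^{-1}$. Hence $L_tt=(JL_t^{-1})^{-1}Ar$ is the image of $r$ under an orthogonal matrix that depends only on $A$. Its direction is therefore uniform given $(A,m)$.

By (7.9), the last coordinate of this direction equals $\phi_p/\{m-(m-1)\phi_p^2\}^{1/2}$, where $\phi_p=t_p/\|t\|$. Its absolute value is at least $\sin\beta$ exactly when $|\phi_p|\ge\sin\alpha$. Since $\alpha$ is arbitrary, (7.11) says that $|u^\top T|$ is stochastically at most $|t_p|$, conditionally on $m$.

For fixed $m$, both statistics in Theorem 4 are increasing functions of $|u^\top T|$. They are therefore stochastically dominated by the same statistics with $t_p$ in place of $u^\top T$.

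The law of $t$ does not depend on $\Sigma$, because the Cholesky factor of $\Sigma$ cancels from $J^{-1}x$. Take $\Sigma=I$. Then
$$t_p=\frac{x_p-\sum_{j<p}J_{pj}t_j}{J_{pp}}.$$
By Bartlett's decomposition, $t_p/(1+\sum_{j<p}t_j^2)^{1/2}$ has the law of $g/\chi_{n-p-1}$ and is independent of $\sum_{j<p}t_j^2\sim\chi^2_{p-1}/\chi^2_{n-p}$. This proves the upper bounds in (3.6) and (3.7).

**Sharpness.** By orthogonal equivariance, take $u=e_p$. For $\Sigma=D_\varepsilon^2$, write $S=D_\varepsilon JJ^\top D_\varepsilon$ and $x=D_\varepsilon Jt$, where $(J,t)$ has the law it has under $\Sigma=I$. Then $T=Q_\varepsilon t$, with $Q_\varepsilon$ as in Lemma 1 for $L=J$. Thus $\|T\|=\|t\|$, and $T_p\to t_p$ almost surely as $\varepsilon\downarrow0$. The limiting laws are continuous, so both upper bounds are attained in the limit. ∎
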